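\documentclass[letterpaper,10pt,conference]{ieeeconf}
\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Dom}{\mathcal{X}}
\newcommand{\D}{\mathsf{D}}
\renewcommand{\phi}{\varphi}

\title{Chaos and Universality at a Single Partial First-In-First-Out Junction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Traffic flow through a diverging junction preserves a partial order both under the full first-in-first-out (FIFO) rule and under the non-FIFO rule. We ask how complicated it can be under the partial FIFO rule of Coogan, Arcak, and Kurzhanskiy, in which several sets of exits each carry a FIFO restriction. We consider one incoming link, $n\geq2$ freely discharging exits, constant inflow demand, and strictly monotone supply and demand functions. We show that the global attractor has dimension at most $n-1$, and that this bound is attained for every $n\geq 3$. Periodic orbits require two FIFO sets that intersect without covering all exits. Three exits cannot produce chaos, whereas four exits with nested FIFO sets and affine supply and demand can produce a robust horseshoe. With enough exits and suitable smooth supplies, a $C^1$-dense set of vector fields on any closed manifold is realized, up to conjugacy and a rescaling of time, on asymptotically stable invariant sets.
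\end{abstract}

\section{Introduction}

At a diverging junction, vehicles that wait for one exit delay the vehicles behind them. A \emph{FIFO set} is a group of exits that are coupled in this way, for instance because they share a lane. A full FIFO model subjects all traffic to one such set, and a non-FIFO model has none. Coogan, Arcak, and Kurzhanskiy \cite[Example 5]{CAK} allow any weighted family of FIFO sets. They prove that the resulting model is mixed monotone and use this to verify global convergence for a junction with two exits. A different relaxation of the FIFO rule is developed in \cite{Wright}.

Both extreme models have an order structure. Non-FIFO networks are monotone in the usual order \cite{LCS}, and full FIFO networks on rooted trees are monotone with respect to a polyhedral cone \cite{SL}. For full FIFO polytrees with strictly feasible demand, free flow is globally stable \cite{CA}.

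The failures of convergence under constant demand that we know of rely on a loop, directed or not, in the road graph. Jin \cite{Jin} analyzes persistent oscillations of a kinematic wave model on a diverge--merge network and shows that the associated return map is not chaotic. Senge \cite[Sec.~10.40.1]{Senge} reports full FIFO networks, none of them polytrees, that need not return to free flow at feasible demand. One might thus expect a single diverging junction to settle under any rule between the two extremes.

Here, we ask what long-term behavior one junction with several FIFO sets can sustain, and how this depends on the number $n$ of exits. We prove that the largest dimension of the global attractor is $n-1$ for $n\geq3$, and that the least number of exits that permits chaos is four. If $n$ and the supply functions may be chosen freely, one junction approximates any flow on a closed manifold. Our upper bound uses the projection method of Hirsch for competitive systems \cite{Hirsch}, and gains one dimension over the general bound. The universality result is in the spirit of Smale's construction for competing species \cite{Smale}. That construction requires arbitrary functions of many variables, which a junction does not offer.

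Section \ref{sec:model} states the model. Section \ref{sec:comp} gives the dimension bound and a necessary condition for oscillation, and Section \ref{sec:examples} builds junctions that show the sharpness of these results. Sections \ref{sec:chaos} and \ref{sec:univ} treat chaos and universality, and Section \ref{sec:concl} discusses the mechanism and its limitations.

\section{Junction Flow Model}
\label{sec:model}

Link $0$ feeds the exits $\E=\{1,\ldots,n\}$, where $n\geq2$. Link $l$ has density $x_l\in[0,\bar x_l]$, demand $d_l(x_l)$, and supply $s_l(x_l)$. Let $\Dom=\prod_{l=0}^n[0,\bar x_l]$. Throughout, we make the following assumption from \cite{CAK}.

\begin{assum}
\label{assum}
Each $d_l$ is Lipschitz and strictly increasing, each $s_l$ is Lipschitz and strictly decreasing, and $d_l(0)=s_l(\bar x_l)=0$.
\end{assum}

The turn ratios $\beta_l>0$, $l\in\E$, sum to one. The FIFO sets form a family $\Phi$ of nonempty subsets of $\E$. They have weights $\eta_{l,\phi}\geq0$ such that $\eta_{l,\phi}=0$ for $l\notin\phi$ and $\bar\eta_l\triangleq1-\sum_{\phi}\eta_{l,\phi}\geq0$. Define
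\begin{equation}
u_0=d_0(x_0),\quad u_l=\frac{s_l(x_l)}{\beta_l},\quad
u_\phi=\min_{j\in\phi\cup\{0\}}u_j .
\end{equation}
The FIFO and non-FIFO flows into exit $l$ in \cite[Example 5]{CAK} add up to $\beta_lg_l$, where
\begin{equation}
\label{eq:g}
g_l=\min\Big\{u_l,\ \bar\eta_lu_0+\sum_{\phi\in\Phi}\eta_{l,\phi}u_\phi\Big\}.
\end{equation}
Given a constant inflow demand $\delta\geq0$, let $I(x_0)=\min\{\delta,s_0(x_0)\}$. A \emph{junction} is the system $\dot x=F(x)$ given by
\begin{equation}
\label{eq:dyn}
\begin{aligned}
\dot x_0&=I(x_0)-\textstyle\sum_{l\in\E}\beta_lg_l,\\
\dot x_l&=\beta_lg_l-d_l(x_l),\qquad l\in\E .
\end{aligned}
\end{equation}
Each $g_l$ is nondecreasing in $u_0,\ldots,u_n$, and
\begin{equation}
\label{eq:bounds}
\min_{0\leq j\leq n}u_j\leq g_l\leq\min\{u_0,u_l\}.
\end{equation}

The choice $\Phi=\{\E\}$ gives the model with shared and exclusive lanes \cite[Example 4]{CAK}, which includes both extreme rules. The choice $\Phi=\{\E,\{1\},\ldots,\{n\}\}$ with $\bar\eta_l=0$ gives their convex combination \cite[Example 3]{CAK}. We call a junction \emph{nested} if all its FIFO sets are of the form $\phi_j\triangleq\{j,\ldots,n\}$.

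The field $F$ is Lipschitz and $\Dom$ is forward invariant. The \emph{global attractor} $\A$ is the union of the solutions that stay in $\Dom$ for all $t\in\R$. It is compact and invariant, and it contains every $\omega$-limit set.

\section{Limits on the Dynamics of a Junction}
\label{sec:comp}

For $l\in\E$, let $x_l^{\rm c}$ be the density at which $s_l=d_l$, and let $c_l=d_l(x_l^{\rm c})/\beta_l$. In this section, we number the exits so that $c_1=\min_{l\in\E}c_l$. We repeatedly use the fact that $F_l$ vanishes wherever $x_l$ attains its maximum or minimum over a compact invariant set.

\begin{lem}
\label{lem:one}
Either $\A$ is a single point, or every point of $\A$ satisfies $x_1=x_1^{\rm c}$ and $c_1=u_1\leq u_j$ for $j=0,\ldots,n$.
\end{lem}
\begin{proof}
All extrema are taken over $\A$. At a maximum of $x_l$, $l\in\E$, we have $d_l=\beta_lg_l\leq s_l$. Hence $x_l\leq x_l^{\rm c}$ and $u_l\geq c_l\geq c_1$ on $\A$, and \eqref{eq:bounds} gives
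\begin{equation}
\label{eq:onA}
\min\{u_0,c_1\}\leq g_l\leq u_0\quad\text{on }\A .
\end{equation}
Let $c_0$ be the common value of $I$ and $d_0$ at their unique crossing. At a minimum of $x_0$ we have $I=\sum_l\beta_lg_l\leq d_0$. Therefore $I\leq c_0\leq u_0$ on $\A$.

Suppose $c_0<c_1$. At a maximum of $x_0$, \eqref{eq:onA} gives $\min\{u_0,c_1\}\leq I\leq c_0$. Thus $u_0=c_0$ and $g_l=c_0$ on $\A$. Both extrema of $x_l$ then solve $d_l(x_l)=\beta_lc_0$, and $\A$ is a point.

Suppose $c_0\geq c_1$. Then $u_0\geq c_1$ and $g_1\geq c_1$ on $\A$. At a minimum of $x_1$ we get $d_1(x_1)\geq\beta_1c_1$, so $x_1=x_1^{\rm c}$ on $\A$.
\end{proof}

\begin{thm}
\label{thm:dim}
Let $Px=(x_0+x_2,\ldots,x_0+x_n)\in\R^{n-1}$. Then
\begin{equation}
\label{eq:bilip}
\|x-y\|_\infty\leq2\|Px-Py\|_\infty\quad\text{for all }x,y\in\A .
\end{equation}
Thus $\A$ has Hausdorff dimension at most $n-1$, and $P$ conjugates the flow on $\A$ to the flow of a Lipschitz vector field in $\R^{n-1}$ restricted to $P\A$.
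\end{thm}
\begin{proof}
Write $x\preceq y$ if $x_0\leq y_0$ and $x_l\geq y_l$ for all $l\in\E$. This implies $g_l(x)\leq g_l(y)$ for all $l$. If in addition $x_0=y_0$, then $-F_0(x)\leq-F_0(y)$, and if $x_l=y_l$ for some $l\in\E$, then $-F_l(x)\geq-F_l(y)$. So $-F$ satisfies the Kamke condition for $\preceq$. That is, the junction is \emph{competitive}, and solutions in $\Dom$ preserve $\preceq$ backward in time \cite[Ch.~3]{Smith}.

We claim that no $x,y\in\A$ satisfy both $x\preceq y$ and $x_2>y_2$. Otherwise $x(t)\preceq y(t)$ for $t\leq0$, and $\Delta=x_2-y_2$ obeys
\[
\dot\Delta\leq-\big(d_2(x_2)-d_2(y_2)\big)\leq0,\qquad t\leq0 .
\]
Then $\Delta(t)\geq\Delta(0)>0$ for $t\leq0$. Since $d_2$ is continuous and strictly increasing on a compact interval, $\dot\Delta$ is bounded above by a negative constant. Hence $\Delta(t)\to\infty$ as $t\to-\infty$, a contradiction.

Now take $x,y\in\A$ with $y_0\geq x_0$, and let $\rho=\|Px-Py\|_\infty$. By Lemma \ref{lem:one}, $x_1=y_1$. If $y_0-x_0>\rho$, then $x_l>y_l$ for all $l\geq2$, which the claim excludes. Thus $|x_0-y_0|\leq\rho$, and \eqref{eq:bilip} follows. Finally, $P\circ F\circ(P|_\A)^{-1}$ is Lipschitz on $P\A$ and so has a Lipschitz extension to $\R^{n-1}$.
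\end{proof}

\begin{cor}
\label{cor:low}
If $n=2$, every $\omega$-limit set consists of equilibria. If $n\leq3$, every recurrent orbit is an equilibrium or a periodic orbit, and the topological entropy is zero.
\end{cor}
\begin{proof}
For $n=2$, $P$ maps a limit set onto a point or a compact interval with stationary endpoints. Suppose that a point $a$ of the interval moves, say to the right. The part of the interval in $[a,\infty)$ is then a proper closed subset that flows into its relative interior. This is impossible, since limit sets are internally chain transitive \cite{HSZ}.

Recurrent orbits lie in $\A$, so the second claim follows from the Poincar\'e--Bendixson theorem. Every ergodic measure is therefore carried by an equilibrium or a periodic orbit, and the variational principle gives zero entropy.
\end{proof}

The next restriction holds for any number of exits.

\begin{thm}
\label{thm:overlap}
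If a junction has a nonconstant periodic orbit, then there are $\phi,\psi\in\Phi$ such that
\begin{equation}
\label{eq:overlap}
\phi\neq\psi,\qquad\phi\cap\psi\neq\emptyset,\qquad\phi\cup\psi\neq\E .
\end{equation}
\end{thm}
\begin{proof}
Suppose that there is no such pair and that $x(t)$ is nonconstant and periodic. The second case of Lemma \ref{lem:one} holds, so $g_1=c_1$, and $u_\phi=c_1$ whenever $1\in\phi$. The remaining FIFO sets are pairwise disjoint. For $l\geq2$, let $\phi(l)$ be the one that contains $l$, or $\{l\}$ if there is none, and let $\mu_l=\min_{j\in\phi(l)}u_j$. Along the orbit,
\begin{equation}
\label{eq:G}
g_l=\min\{u_l,G_l(u_0,\mu_l)\},\qquad l\geq2,
\end{equation}
where $G_l$ is nonnegative, Lipschitz, and nondecreasing in both arguments.

Shift time so that $x_0$ is maximal at $t=0$, and let $\bar u=u_0(0)$. The function
\[
h_l(x_l)=\beta_l\min\{u_l,G_l(\bar u,u_l)\}-d_l(x_l)
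\]
is strictly decreasing, and $\dot x_l\leq h_l(x_l)$. Evaluating at a maximum of $x_l$ shows that $h_l(x_l)\geq0$ on the whole orbit.

Let $\tilde x_l(t)$, $l\geq2$, $t\geq0$, solve the exit equations with flows \eqref{eq:G}, with $u_0$ frozen at $\bar u$, and with $\tilde x_l(0)=x_l(0)$. Again $\dot{\tilde x}_l\leq h_l(\tilde x_l)$, so $h_l(\tilde x_l)\geq0$ persists. Whenever $\tilde u_l=\tilde\mu_l$ or $\tilde u_l=\tilde g_l$, we have $\dot{\tilde x}_l=h_l(\tilde x_l)\geq0$, and so $\dot{\tilde u}_l\leq0$ if this derivative exists. Almost everywhere, the derivative of a minimum of finitely many Lipschitz functions equals that of any function attaining it. Since $\phi(j)=\phi(l)$ for $j\in\phi(l)$, it follows first that every $\tilde\mu_l$ is nonincreasing, and then that every $\tilde g_l$ is nonincreasing.

Let $e(t)=x_0(0)-x_0(t)\geq0$. Using $\dot x_0(0)=0$ and $I(x_0(t))\geq I(x_0(0))$, we obtain
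\[
\dot e\leq\sum_{l\geq2}\beta_l\big(g_l(t)-g_l(0)\big)
\leq\sum_{l\geq2}\beta_l\big(g_l(t)-\tilde g_l(t)\big).
\]
Hence $V=e+\sum_{l\geq2}|x_l-\tilde x_l|$ satisfies $\dot V\leq CV$ almost everywhere for some constant $C$, and $V(0)=0$. By Gronwall's inequality, $V\equiv0$. So $x_0$ is constant, and each $g_l$ is periodic and nonincreasing, hence constant. Each $x_l$ is then a periodic solution of an autonomous scalar equation and is constant as well, a contradiction.
\end{proof}

In particular, a junction governed by \cite[Examples 1--4]{CAK} has no nonconstant periodic orbit, whatever the demand.

\section{Examples of Junctions with Prescribed Dynamics}
\label{sec:examples}

Our examples use a saturated exit $1$ to hold all other exits below their supplies. The remaining links then obey equations of the following type.

\begin{definition}
A \emph{triangular system} of size $n$ has state $v=(v_0,v_2,\ldots,v_n)$ in a compact box $B\subset\R^n$ and equations
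\begin{equation}
\label{eq:tri}
\begin{gathered}
\dot v_0=-\sum_{l=2}^np_lR_l,\qquad \dot v_l=-a_lv_l-R_l,\\
R_l=q_{l0}v_0+\sum_{j=2}^lq_{lj}\sigma_j(v_j),\qquad 2\leq l\leq n .
\end{gathered}
\end{equation}
Here $p_l,a_l>0$ and $q_{lj}\geq0$, and each $\sigma_j$ is smooth with $\sigma_j'>0$ on the corresponding side of $B$. In the \emph{tied} variant, $n=4$, $q_{44}=0$, and $\sigma_3(v_3)$ is replaced by $\min\{\sigma_3(v_3),\sigma_4(v_4)\}$.
\end{definition}

Any $\sigma_j$ that we do not specify is the identity.

\begin{lem}
\label{lem:real}
For every triangular system, tied or not, there is a nested junction with $n$ exits, linear demands, and smooth supplies, with the following property. In suitable affine coordinates $(v_1,v)$, for $v\in B$ and $|v_1|$ small, $v_1$ obeys a stable linear scalar equation and $v$ obeys \eqref{eq:tri} up to a term linear in $v_1$.

The set $\phi_n=\{n\}$ is not needed if $q_{nn}=0$. If all $\sigma_j'\equiv1$, the supplies can be taken affine with $s_l'=-\varrho\,d_l'$ on every link. Here $\varrho>0$ is any number such that $\varrho a_l>q_{ll}$ for all $l\geq2$ and, in the tied case, $\varrho a_4>q_{43}$.
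\end{lem}
\begin{proof}
Let $U_0=n+1$ and $U_j=j$ for $j\in\E$, except that $U_4=3$ in the tied case. Fix $\varrho$ satisfying the stated inequalities. For $l\geq2$ and small $\theta>0$, put $w_l=\varrho a_l$, $\theta_l=\theta^{U_l}$, and
\[
\bar\eta_l=\frac{q_{l0}\theta_l}{w_l},\qquad
\eta_{l,\phi_j}=\frac{q_{lj}\theta_l}{w_l\theta_j}\quad(2\leq j\leq l).
\]
Give the remaining weight to $\phi_1$, and let $\eta_{1,\phi_1}=1$. As $\theta\to0$, the displayed weights of exit $l$ tend to zero with at most one exception. The exception has $U_j=U_l$ and is a constant less than one. We may thus fix $\theta$ so that $\eta_{l,\phi_1}>0$ and
\[
g_l^*\triangleq\bar\eta_lU_0+\sum_{j=1}^l\eta_{l,\phi_j}U_j\in[1,U_l),\qquad l\geq2 .
\]
Let $\beta_l=p_lw_l/(a_0\theta_l)$ for $l\geq2$, with $a_0$ so large that $\beta_1=1-\sum_{l\geq2}\beta_l>0$. Let $a_1=1$, let $d_l=a_lx_l$ for all $l$, and let $\delta=\beta_1+\sum_{l\geq2}\beta_lg_l^*$. For small $\varepsilon>0$, define coordinates and supplies by
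\begin{align*}
x_0&=(U_0+\varepsilon v_0)/a_0,& s_0&=\varrho a_0(\bar x_0-x_0),\\
x_1&=\beta_1+v_1,& s_1&=\beta_1-\varrho v_1,\\
x_l&=\beta_l\Big(\frac{g_l^*}{a_l}-\frac{\varepsilon\theta_lv_l}{w_l}\Big),&
s_l&=\beta_l\big(U_l+\varepsilon\theta_l\sigma_l(v_l)\big).
\end{align*}
On $B$, both $x_l$ and $s_l$ are positive, and $ds_l/dx_l=-w_l\sigma_l'<0$. So $s_l$ extends to a smooth function that satisfies Assumption \ref{assum}, and to an affine one if $\sigma_l$ is affine. Take $\bar x_0$ so large that $s_0>\delta$ on $B$.

For small $\varepsilon$ and $|v_1|$, each $u_j$ is close to $U_j$. Hence $u_{\phi_j}=u_j$, except that $u_{\phi_3}=\min\{u_3,u_4\}$ in the tied case. By \eqref{eq:bounds}, $g_1=u_1$, so $\dot v_1=-(1+\varrho)v_1$. For $l\geq2$, the second term in \eqref{eq:g} is strictly the smaller because $g_l^*<U_l$, and so
\[
g_l=g_l^*+\varepsilon\theta_lR_l/w_l+\eta_{l,\phi_1}(u_1-1).
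\]
Substitution into \eqref{eq:dyn} gives the result.
\end{proof}

We will use the following form of the reduction principle \cite{EM}. Let $S$ be a compact invariant subset of a closed, locally invariant set $S'$. Suppose that $S$ is asymptotically stable within $S'$. Suppose also that, while a solution stays near $S$, its distance to $S'$ is bounded by a class $\mathcal{KL}$ function of the initial distance and of time. Then $S$ is asymptotically stable.

Taking $S'=\{v_1=0\}$, we see that a compact invariant set of \eqref{eq:tri} in the interior of $B$ is an invariant set of the junction, and that it keeps its asymptotic stability. It also keeps its hyperbolicity, since $v_1$ adds a contracting diagonal block to a block triangular linearization.

\begin{example}[Oscillation and bistability with three exits]
\label{ex:three}
Let $\sigma_3(v_3)=kv_3+v_3^3$ with $k>0$. Take $R_2=v_0$, $R_3=v_2+\sigma_3(v_3)$, and
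\[
\dot v_0=-6R_2-80R_3,\ \ \dot v_2=-6v_2-R_2,\ \ \dot v_3=-v_3-R_3 .
\]
The characteristic polynomial at the origin is
\[
\lambda^3+(13+k)\lambda^2+(12k-32)\lambda+36k-44 .
\]
It is Hurwitz exactly when $k>3$, because
\[
(13+k)(12k-32)-(36k-44)=4(k-3)(3k+31).
\]
At $k=3$ it equals $(\lambda+16)(\lambda^2+4)$, and the root $2i$ moves with velocity $d\lambda/dk=(-4+7i)/13$. There are no quadratic terms, and $v_3^3$ multiplies the same vector as $kv_3$. The formula for the first Lyapunov coefficient \cite[Ch.~5]{Kuz} therefore gives a positive multiple of $\operatorname{Re}d\lambda/dk<0$. The Hopf bifurcation is supercritical, and there is an asymptotically stable periodic orbit for $k$ slightly below $3$.

For $k<11/9$ there are two further equilibria, with $v_3^2=11/9-k$. Their characteristic polynomial is the one above with $k$ replaced by $\sigma_3'=11/3-2k$. Both are thus asymptotically stable if $k<1/3$.

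Lemma \ref{lem:real} realizes both behaviors with $\Phi=\{\{1,2,3\},\{2,3\},\{3\}\}$. By Theorem \ref{thm:overlap}, three exits cannot oscillate without a one-element FIFO set.
\end{example}

This example shows that Theorem \ref{thm:overlap} is exact for families that contain $\E$.

\begin{prop}
Suppose that $\E\in\Phi$ and that some $\phi,\psi\in\Phi$ satisfy \eqref{eq:overlap}. Then some junction with FIFO sets $\Phi$ has an asymptotically stable nonconstant periodic orbit, and another has two asymptotically stable equilibria.
\end{prop}
\begin{proof}
Exchanging $\phi$ and $\psi$ if needed, number the exits so that $1\notin\phi\cup\psi$, $2\in\phi\setminus\psi$, and $3\in\phi\cap\psi$. Take a junction from Example \ref{ex:three}, and transfer the weights of $\phi_1,\phi_2,\phi_3$ to $\E,\phi,\psi$. Give all other sets weight zero. Divide the turn ratio of exit $1$ equally among exits $1,4,\ldots,n$, and use the new $\beta_1$ in the formulas for link $1$. For $l\geq4$, take $\eta_{l,\E}=1$, $d_l=x_l$, and a supply such that $u_l>U_0+1$ near $x_l=\beta_l$.

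Then $u_\E=u_1$, $u_\phi=u_2$, and $u_\psi=u_3$ in the region of interest. The conclusion of Lemma \ref{lem:real} still holds for links $0,\ldots,3$. The new links obey the stable equations $\dot x_l=\beta_lu_1-x_l$ and do not affect the others.
\end{proof}

We next record a linear construction that is used twice. For $m\geq1$ and $c>0$, define $K_0,\ldots,K_m$ by
\begin{multline}
\label{eq:K}
\chi(\lambda)\triangleq(\lambda+\Lambda)(\lambda+1-c)^m\\
=\lambda(\lambda+1)^m+\sum_{j=0}^m(-1)^jK_j(\lambda+1)^{m-j}.
\end{multline}
Since $K_j=\Lambda\binom mjc^j+O(1)$ as $\Lambda\to\infty$, we can fix $\Lambda>3$ with all $K_j>0$. Then $\chi$ is the characteristic polynomial of the equation $\dot z_0=-\sum_{j}K_jz_j$ coupled with
\begin{equation}
\label{eq:chain}
\dot z_j=-z_j-z_{j-1},\qquad 1\leq j\leq m .
\end{equation}

\begin{example}[The bound $n-1$ is attained]
Let $n\geq3$, $m=n-2$, and $c=3/2$. Write $(v_0,v_2,\ldots,v_{n-1})=(z_0,\ldots,z_m)$, and take $p_l=K_{l-2}$. For $l<n$, let $a_l=1$ and $R_l=z_{l-2}$. Let $a_n=k>0$ and $R_n=z_m+kv_n$. This triangular system has characteristic polynomial
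\[
(\lambda+2k)\chi(\lambda)-(-1)^mkK_m,
\]
where $K_m=(\Lambda-1)(3/2)^m$. For small $k$, one root is near $-\Lambda$, $m$ roots are near $1/2$, and the last is
\[
k\big(3^m(1-1/\Lambda)-2\big)+O(k^2)>0 .
\]
The junction from Lemma \ref{lem:real} thus has a hyperbolic equilibrium whose unstable manifold has dimension $n-1$. This manifold lies in $\A$.
\end{example}

\section{Chaos with Four Exits}
\label{sec:chaos}

By a \emph{horseshoe} we mean a compact hyperbolic invariant set on which the flow is a suspension of the full shift on two symbols. For a piecewise smooth field, we require its orbits to meet switching surfaces transversally, so that the maps between cross-sections are smooth. A horseshoe has positive entropy and contains infinitely many periodic orbits.

\begin{thm}
\label{thm:chaos}
For every $\varrho>0$, there is a junction with four exits, FIFO sets $\{1,2,3,4\}$, $\{2,3,4\}$, $\{3,4\}$, and
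\[
d_l(x_l)=a_lx_l,\qquad s_l(x_l)=\varrho a_l(\bar x_l-x_l)
\]
on every link, that has a horseshoe. The horseshoe persists under small changes of the slopes, jam densities, turn ratios, weights, and inflow demand.
\end{thm}

Thus the ratio $\varrho$ of congestion wave speed to free-flow speed may be prescribed. We use Shilnikov's theorem \cite{Shil,HS}: if a smooth flow on a three-manifold has an orbit homoclinic to an equilibrium with eigenvalues $-\gamma$ and $\rho\pm i\omega$, where $\gamma>\rho>0$ and $\omega\neq0$, then every neighborhood of the homoclinic loop contains a horseshoe. The idea of assembling such a loop from affine pieces goes back to \cite{ACT}.

\begin{lem}
\label{lem:shil}
There are $\epsilon,r>0$ for which the following system has a horseshoe:
\begin{equation}
\label{eq:N}
\begin{gathered}
\dot X=3X-\min\{Y,Z/\epsilon^2\},\\
\dot Y=rX-Y,\qquad \dot Z=5(1-Z)+X .
\end{gathered}
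\end{equation}
\end{lem}
\begin{proof}
Take $r$ near $8$, and let $\Sigma=\{Z=\epsilon^2Y\}$. In the upper region $Z>\epsilon^2Y$, the system is affine and independent of $\epsilon$. Its equilibrium $E=(0,0,1)$ has eigenvalues $-5$ and $1\pm i\sqrt{r-4}$. The stable line is the $Z$-axis. The unstable plane is the zero set of
\[
H=Z-1-\frac{4X+Y}{32+r},
\]
since $\dot H=-5H$. The orbit through the origin crosses $\Sigma$ transversally and tends to $E$ along the $Z$-axis. We follow it backward.

In the lower region, put $t=\epsilon\tau$ and $Z=\epsilon W$. Then
\[
X'=3\epsilon X-W,\ \ Y'=\epsilon(rX-Y),\ \ W'=5+X-5\epsilon W,
\]
and $\Sigma=\{W=\epsilon Y\}$. At $\epsilon=0$, the solution through the origin is $X=5(\cos\tau-1)$, $Y=0$, $W=5\sin\tau$. Here $W$ is negative on $(-\pi,0)$ and has simple zeros at both ends. For small $\epsilon$, the backward orbit therefore first returns to $\Sigma$ transversally, at a point $Q(\epsilon,r)$. This point is smooth in $(\epsilon,r)$ up to $\epsilon=0$, and $Q(0,r)=(-10,0,0)$. Since
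\[
H(Q(0,r))=(8-r)/(32+r),
\]
the implicit function theorem gives $r_\epsilon\to8$ with $H(Q(\epsilon,r_\epsilon))=0$.

The solution of the upper affine system that starts at $Q(\epsilon,r_\epsilon)$ tends to $E$ as $t\to-\infty$. We must check that it stays in the upper region. In the limit $\epsilon=0$, $r=8$, it has $Z(0)=0$ and $\dot Z(0)=-5$, so
\[
Z(t)=1-e^t(\cos2t+2\sin2t).
\]
For $-\pi/2\leq t<0$ we have $Z\geq1-e^t>0$, and for $t\leq-\pi/2$ we have $Z\geq1-\sqrt5e^{-\pi/2}>0$. For small $\epsilon$, it follows that $Z-\epsilon^2Y>0$ for all $t<0$. Indeed, this function vanishes at $t=0$ and has a negative derivative nearby. On compact subintervals of $(-\infty,0)$ we use continuity, and for large $-t$ we use uniform exponential convergence to $E$ within the unstable plane. The orbit is thus homoclinic.

The loop meets $\Sigma$ twice, transversally. On a small neighborhood of the loop, use the standard coordinates off $\Sigma$, and flow-box coordinates based on $\Sigma$ near the two crossings. The transition maps are smooth, and the flow is smooth in this atlas. Since $5>1$, Shilnikov's theorem gives the horseshoe.
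\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chaos}]
We construct a tied triangular system whose quotient by the direction $(1,1,1,1)$ is exactly \eqref{eq:N}. Take $\epsilon$ and $r$ from Lemma \ref{lem:shil}, and fix $0<\kappa<\varrho$. Let $(a_3,a_4)=(1,5)$, $(b_3,b_4)=(r,\epsilon^{-2})$, and
\begin{align*}
r_l&=2b_l/\kappa+2(a_l+3+\kappa),\qquad l=3,4,\\
a_2&=(r_3+r_4)/2-9-2\kappa>0 .
\end{align*}
Choose $\Lambda>a_2+\max\{r_3,r_4\}$. For $l=3,4$, define
\begin{align*}
R_2&=(\Lambda-a_2)v_0,\\
R_l&=(\Lambda-a_2-r_l)v_0+(a_2+r_l-a_l-\kappa)v_2\\
&\quad+\kappa\min\{v_3,v_4+\epsilon^{-2}\},\\
p_2&=\frac{\Lambda+3}{2(\Lambda-a_2)},\qquad p_3=p_4=\frac14 .
\end{align*}
All of these coefficients are positive. Put $\xi=v_0-v_2$, $y_l=v_l-v_2$, and $\mu=\min\{y_3,y_4+\epsilon^{-2}\}$. Then
\[
R_l=(\Lambda-a_l)v_2+(\Lambda-a_2-r_l)\xi+\kappa\mu,\qquad l=3,4,
\]
and \eqref{eq:tri} becomes
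\begin{align}
\dot\xi&=(3+\kappa)\xi-\kappa\mu/2,\nonumber\\
\dot y_l&=-a_ly_l+r_l\xi-\kappa\mu,\qquad l=3,4,\nonumber\\
\dot v_2&=-\Lambda v_2-(\Lambda-a_2)\xi.\label{eq:fiber}
\end{align}
Set
\[
X=2\xi/\kappa,\quad Y=y_3-2\xi,\quad Z=1+\epsilon^2(y_4-2\xi).
\]
We have $\dot X=3X-(\mu-2\xi)$ and $\mu-2\xi=\min\{Y,Z/\epsilon^2\}$. Also, $\frac{d}{dt}(y_l-2\xi)=-a_l(y_l-2\xi)+b_lX$. Hence $(X,Y,Z)$ obeys \eqref{eq:N}.

Over each orbit of the horseshoe of \eqref{eq:N}, equation \eqref{eq:fiber} has exactly one solution that is bounded on $\R$, namely the one with
\[
v_2(0)=-(\Lambda-a_2)\int_{-\infty}^0e^{\Lambda t}\xi(t)\,dt .
\]
The horseshoe thus lifts to a continuous invariant graph. The lift is hyperbolic, since $v_2$ only adds a contracting diagonal block to a block triangular linearization. Apply Lemma \ref{lem:real} with a box that contains the lift in its interior. The given $\varrho$ is allowed because $q_{22}=0$ and $q_{33}=q_{43}=\kappa<\varrho$.

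Near the horseshoe, the only switching surface of the junction is $u_3=u_4$, and it is crossed transversally. The maps between cross-sections therefore vary continuously with the parameters in the $C^1$ topology, so the hyperbolic set persists.
\end{proof}

\section{Universality with Many Exits}
\label{sec:univ}

A horseshoe does not attract an open set of initial conditions. We now show that, with more exits, complicated behavior can also be attracting. For $\Psi:\R^m\to\R$, let
\[
W_\Psi(Y)=(Y_2,\ldots,Y_m,\Psi(Y))
\]
be the vector field of the equation $y^{(m)}=\Psi(y,\ldots,y^{(m-1)})$.

\begin{prop}
\label{prop:poly}
Let $\Psi$ be a polynomial, and let $S$ be a compact invariant set of $W_\Psi$. For some $\tau>0$, some nested junction with linear demands and smooth supplies has a compact invariant set on which its flow is topologically conjugate to that of $\tau W_\Psi$ on $S$. This set is asymptotically stable if $S$ is.
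\end{prop}
\begin{proof}
By Lemma \ref{lem:real}, it suffices to find a triangular system with these properties. Take $\Lambda$ and $K_j$ from \eqref{eq:K} with $c=1$.

\emph{Coordinates.} Let $\D=d/dt$ and $y=(-1)^mz_m$. The chain \eqref{eq:chain} gives $z_j=(-1)^j(\D+1)^{m-j}y$. Thus
\[
Y_i=\tau^{1-i}\D^{i-1}y,\qquad 1\leq i\leq m+1,
\]
are linear coordinates for $(z_0,\ldots,z_m)$, and $Y=(Y_1,\ldots,Y_m)$ depends only on $z_1,\ldots,z_m$.

Powers of linear forms span all polynomials. By homogeneity and density, the forms whose last coefficient is $-1$ suffice. Expanding $\Psi$ and $\nabla\Psi\cdot W_\Psi$ in this way, we get
\begin{equation}
\label{eq:ridge}
-\Lambda\Psi-\tau\nabla\Psi\cdot W_\Psi=\sum_{i=1}^N\psi_i(b_i\cdot Y).
\end{equation}
Here the $b_i$ have last entry $-1$ and do not depend on $\tau$, and the $\psi_i$ are polynomials whose coefficients are affine in $\tau$. Write
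\[
\tau^{m-1}b_i\cdot Y=\sum_{j=1}^mC_{ij}z_j .
\]
As $\tau\to0$, this linear form tends to $-\D^{m-1}y=\sum_{j=1}^m\binom{m-1}{j-1}z_j$. So the $C_{ij}$ are positive and bounded for small $\tau$.

\emph{The system.} Let $n=m+N+2$, and order the variables as
\[
v=(z_0,z_1,\ldots,z_m,\zeta_1,\ldots,\zeta_N,v_n).
\]
Take all $a_l=1$, take $p_n=1$, and take $p_l=\theta$ for $l<n$. The variables $z_1,\ldots,z_m$ obey \eqref{eq:chain}, and
\[
\dot\zeta_i=-\zeta_i-\sum_{j=1}^mC_{ij}z_{j-1}.
\]
To $\zeta_i$ we attach the function $\hat\sigma_i(\zeta)=\zeta+\theta^{-1}\tau^m\psi_i(\tau^{1-m}\zeta)$. Finally, let
\begin{multline*}
R_n=\sum_{j=0}^mK_jz_j-\theta\sum_{j=1}^mz_{j-1}\\
-\theta\sum_{i,j}C_{ij}(z_{j-1}+z_j)+\theta\sum_i\hat\sigma_i(\zeta_i).
\end{multline*}
Fix $\theta>0$ so that every $z_j$ has a positive coefficient in $R_n$ for all small $\tau$. Fix $L>\max_i\max_S|b_i\cdot Y|$. On $|\zeta|\leq L\tau^{m-1}$ we have $\hat\sigma_i'=1+O(\tau)>0$. For small $\tau$, the system is therefore triangular on any box whose $\zeta_i$-sides are this interval.

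\emph{Reduction.} The errors $e_i=\zeta_i-\sum_jC_{ij}z_j$ satisfy $\dot e_i=-e_i$, and
\[
\dot z_0+\sum_jK_jz_j=-\theta\sum_ie_i-\tau^m\sum_i\psi_i(\tau^{1-m}\zeta_i).
\]
By \eqref{eq:K}, the left side is $(\D+\Lambda)\D^my$. On the invariant subspace $e_1=\cdots=e_N=0$, equation \eqref{eq:ridge} therefore gives
\[
\dot Y_{m+1}=-\Lambda Y_{m+1}+\Lambda\Psi(Y)+\tau(\nabla\Psi\cdot W_\Psi)(Y).
\]
Since $\dot Y_i=\tau Y_{i+1}$ for $i\leq m$, the error $e_0=Y_{m+1}-\Psi(Y)$ obeys
\[
\dot e_0=-\Big(\Lambda+\tau\frac{\partial\Psi}{\partial Y_m}\Big)e_0
\]
on that subspace. The rate exceeds $\Lambda/2$ near $S$ if $\tau$ is small. Where $e_0$ also vanishes, $\dot Y=\tau W_\Psi(Y)$.

The variable $v_n$ appears only in its own equation $\dot v_n=-v_n-R_n$. As with \eqref{eq:fiber}, the bounded solutions of this equation form a continuous, exponentially attracting graph over $S$. This graph is the required invariant set, and the box can be chosen to contain it in its interior. If $S$ is asymptotically stable, so is the graph, by the reduction principle applied in turn to $e_0$, to $(e_1,\ldots,e_N)$, and to $v_n$.
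\end{proof}

\begin{thm}
\label{thm:univ}
Let $V$ be a smooth vector field on a closed manifold $M$. Every $C^1$-neighborhood of $V$ contains a field $V'$ with the following property. For some $\tau>0$, some nested junction with linear demands and smooth supplies has an asymptotically stable compact invariant set on which its flow is topologically conjugate to that of $\tau V'$.
\end{thm}
\begin{proof}
Let $m=2\dim M+1$. By a theorem of Takens \cite{Takens}, the map $(h,Vh,\ldots,V^{m-1}h)$ embeds $M$ in $\R^m$ for a generic pair of a vector field $V$ and a function $h$. We perturb $V$ slightly to obtain such a smooth pair, and we identify $M$ with its image. Extend $V^mh$ to a smooth function $\Psi$ on $\R^m$. Then $W_\Psi=V$ on $M$.

We next change $\Psi$ off $M$ to make $M$ strongly attracting, using weighted Gramian feedback as in \cite{Cheng}. Along the orbit of a point $p\in M$, the variational equation of $W_\Psi$ induces an equation $\dot\zeta=A\zeta$ on the normal bundle $\R^m/TM$. Let $T_t$ be its transition map from time $0$ to time $t$, and let $b(t)$ be the class of the last coordinate vector. The variational equation is in companion form, so an input in its last component controls it on every time interval. The same is then true of its quotient $(A,b)$.

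Given $\nu>0$, let $w(t)=(1-t)e^{-2\nu t}$. By controllability,
\[
G(p)=\int_0^1w(t)\,T_t^{-1}b(t)\,b(t)^\top T_t^{-\top}\,dt
\]
is positive definite, and it depends smoothly on $p$. We have $w(0)=1$, $w(1)=0$, and $-w'\geq2\nu w$. Differentiating along the orbit in a local frame gives, in the sense of quadratic forms,
\[
\dot G\geq AG+GA^\top-bb^\top+2\nu G .
\]
Consequently, solutions of $\dot\zeta=(A-bb^\top G^{-1})\zeta$ satisfy
\[
\tfrac{d}{dt}\big(\zeta^\top G^{-1}\zeta\big)\leq-2\nu\,\zeta^\top G^{-1}\zeta .
\]
Using a tubular neighborhood, add to $\Psi$ a smooth function that vanishes on $M$ and whose differential there is the conormal form $\zeta\mapsto-b^\top G^{-1}\zeta$. The flow on $M$ is unchanged, and normal vectors now contract at rate $\nu$. For large $\nu$, $M$ is attracting and $3$-normally hyperbolic.

By the persistence theorem for such manifolds \cite{HPS}, every field that is $C^3$-close to $W_\Psi$ near $M$ has an asymptotically stable invariant manifold $S$ that is $C^2$-close to $M$. Its restriction to $S$ pulls back to a field $V'$ on $M$ that is $C^1$-close to $V$. Polynomials are $C^3$-dense on compact sets, so we may take this field to be $W_{\tilde\Psi}$ with $\tilde\Psi$ a polynomial. Proposition \ref{prop:poly} completes the proof.
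\end{proof}

Every structurally stable flow on a closed manifold therefore occurs, up to topological equivalence, on an asymptotically stable set of a junction. Taking the suspension of a hyperbolic toral automorphism gives a chaotic attractor with an open basin.

\section{Conclusions}
\label{sec:concl}

We have bounded the long-term dynamics of a partial FIFO diverge with constant demand by its number of exits. Overlapping FIFO sets are necessary for periodic orbits, four exits are necessary and sufficient for positive entropy, and nested junctions of unrestricted size approximate all flows on closed manifolds. All of these junctions are mixed monotone by \cite{CAK}. The convergence test used there must fail for our examples, whichever decomposition function is chosen.

The examples share one mechanism: an exit whose supply is not exhausted still limits the flow through the junction. This conflicts with the invariance principle for node models \cite{LK}. A similar feature of the convex combination rule is noted in \cite{CAK}, and Theorem \ref{thm:overlap} shows that it cannot produce periodic orbits under that rule. Our constructions need an overloaded exit, and they use the strict decrease of supply below the critical density that Assumption \ref{assum} imposes. Their parameters are not calibrated to road data. It remains open whether four exits with affine supply and demand admit a chaotic attractor, and which of these phenomena survive when supply is constant below the critical density.

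\end{document}
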